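\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimality and Limits of Fourier--Nodal Preconditioning for Periodic
Landau--Lifshitz--Gilbert Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast periodic Landau--Lifshitz--Gilbert (LLG)
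saddle-point systems can be solved by alternating Fourier multipliers, which do
not depend on the magnetization, with nodal matrices, which do. The damping is
fixed, errors are measured in the energy norm, and the worst case is taken over
all right-hand sides and all unit magnetizations of bounded exchange energy.
There are three main results. In the first two, the time step $k$ lies between
the order of the mesh size $h$ and order one.
(1) For solvers with fixed coefficients, the least number of nodal stages that
halves the error has exact order $h^{-1/3}$ in three dimensions and
$|\log h|^{1/2}$ in two. The best spectral-equivalence ratio with boundedly many
stages is the square of this order. The lower bounds persist if the multipliers
are replaced by arbitrary magnetization-independent matrices, and the projected
Helmholtz preconditioner attains them.
(2) No preconditioner with boundedly many stages makes a Krylov method mesh
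independent. For a sufficiently small fixed tolerance, order $h^{-1/8}$
iterations are necessary in three dimensions and order $h^{-1/4}$ suffice. The
two-dimensional orders are $|\log h|^{1/6}$ and $|\log h|^{1/3}$.
(3) If $k/h^2$ and the energy in lattice units are held fixed, within an
explicit range, then on all sufficiently fine grids our Krylov upper bound is
order optimal among uniformly bounded and uniformly invertible Fourier--nodal
preconditioners.
\end{abstract}

\section{Introduction}\label{sec1}
Solutions of the Landau--Lifshitz--Gilbert (LLG) equation have unit length and
dissipate the micromagnetic energy. A tangent-plane integrator \cite{Alouges}
advances the magnetization $m$ by a velocity orthogonal to $m$ at each node.
Treating exchange implicitly removes the restriction $k\lesssim h^2$. The price
is a nonsymmetric constrained linear system that changes at every step.

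Kraus et al.\ \cite{Kraus} analyzed the projected Helmholtz preconditioner, a
construction going back to \cite{NS}, for the finite-element version of this
system. Their GMRES estimate \cite[Theorem~7]{Kraus} deteriorates with $k/h^2$
or, if $m$ stays away from a pole, with $k\|\nabla m\|_\infty^2$. On periodic
grids, Qi, Ye and Guan \cite{QYG} combined an FFT solve and an explicit
$4\times4$ nodal inverse in the Hermitian/skew-Hermitian splitting (HSS) of
\cite{BG}. They proved a uniform iteration bound for bounded $k/h^2$. They also
showed that no scalar shift keeps the stationary iteration uniformly contractive
when $k/h^2\to\infty$. Other recent splitting, multigrid and matrix-free solvers
appear in \cite{MX,Xie,Suess}. The estimates of \cite{Kraus,QYG} leave two
questions open. Can a better arrangement of FFTs and nodal operations remove the
restriction on $k/h^2$? If not, what is the best that such operations can achieve
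when only the energy of $m$ is controlled?

We answer the first question negatively. The class of solvers considered allows
any number of auxiliary fields, any dependence of the nodal matrices on the local
magnetization, and any tuning to $h$, $k$, the damping and the energy bound. In
three dimensions, for fixed damping, $h^2\lesssim k\lesssim1$ and an exchange
energy bound $h\lesssim E\lesssim h^{-2}$, two numbers govern the worst case:
\[
 \varrho_1\asymp\min\{\sqrt k/h,\ (E/h)^{1/3}\},\qquad
 \varrho_2\asymp\min\{\sqrt k/h,\ (E/h)^{1/4}\}.
\]
With fixed coefficients, order $\varrho_1$ nodal stages are necessary and
sufficient to halve the energy-norm error. A Krylov method reaches a small fixed
tolerance in $O(\varrho_2)$ iterations, and every preconditioner with boundedly
many stages needs at least order $\varrho_2^{1/2}$. This last gap closes in the
bounded-stiffness limit of \cite{QYG}. There, order $\varrho_2$ stages in total
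are necessary for GMRES with any uniformly bounded and uniformly invertible
Fourier--nodal preconditioner. Analogous results, with logarithmic rates, hold in
two dimensions when the energy is small relative to the stiffness.

Earlier negative results concern different models. Those of \cite{ST,NSV} treat
multilevel Toeplitz systems with a preconditioner taken from a single
fast-transform algebra, whereas we allow arbitrary compositions with
coefficient-dependent maps. Matrix--vector lower bounds \cite{Nem,DEM} range over
general matrices with given spectral information. Here the differential operator
is known, and all its functions are available at no cost.

The lower bounds use the polynomial method of Boolean complexity theory
\cite{MP,NSz,BBCMW}. A solver with few nodal stages is a low-degree polynomial in
the nodal data. We construct magnetizations for which the exact solution encodes
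the OR of many bits, a function with no low-degree approximation. The mechanism
is screening by small obstacles, familiar from perforated domains \cite{CM}.
Krylov coefficients depend on the data nonpolynomially, and we handle them by a
determinantal argument and by Helly's theorem. The upper bounds combine an
energy-based eigenvalue count with Chebyshev iteration \cite{Man} and the
classical treatment of outlying eigenvalues \cite{AL}.

Section~\ref{sec2} defines the linear system and the solver classes.
Section~\ref{sec3} proves the upper bounds and Section~\ref{sec4} the lower
bounds. Section~\ref{sec5} summarizes the results and what remains open.

\section{Preliminaries}\label{sec2}
We first recall the saddle-point system of \cite{QYG} and write it in lattice
units. We then specify the solvers to which the results apply.

\subsection{Model problem}
On the unit torus in dimension $d\in\{2,3\}$, the LLG equation with damping
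$0<\alpha\le1$ is
\[
 \alpha\,\partial_tm+m\times\partial_tm
 =(1+\alpha^2)\bigl[h_{\rm eff}-(m\cdot h_{\rm eff})m\bigr],\qquad |m|=1 .
\]
Given a nodal unit field $m$, a tangent-plane step with Fourier collocation
determines a velocity $v$ and a scalar multiplier $\lambda$ from
\begin{equation}\label{saddle}
 \alpha v+m\times v-\tau\Delta_Nv+\lambda m=\alpha f,\qquad m\cdot v=0
 \quad\text{at all nodes}.
\end{equation}
Here $\Delta_N$ is the spectral Laplacian and $\tau$ is $k$ times a fixed
exchange coefficient. The normal part of $f$ affects only $\lambda$, so we take
$f$ tangent. Unless stated otherwise, $c$ and $C$ denote positive constants
depending only on $d$ and $\alpha$.

\subsection{Periodic spectral discretization}
Let $n\ge3$, $h=1/n$ and $N_g=n^d$. Nodes are indexed by
$y\in(\mathbb Z/n\mathbb Z)^d$, and $(\cdot,\cdot)$ and $\|\cdot\|$ are the
unweighted Euclidean product and norm. The operator $\Lambda=-h^2\Delta_N$ has
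symbol $|\xi|^2$ for $\xi\in(2\pi/n)\mathbb Z^d\cap(-\pi,\pi]^d$. Let $\cD(u)$ be
the sum of $|u(y)-u(y')|^2$ over all grid edges. Comparison of symbols gives
\begin{equation}\label{equiv}
 \cD(u)\le(u,\Lambda u)\le\tfrac{\pi^2}{4}\cD(u).
\end{equation}
Set
\[
 \ell^2=\frac{\tau}{\alpha h^2},\qquad H=I+\ell^2\Lambda,\qquad
 \|u\|_H^2=(u,Hu).
\]
Thus $\ell^2$ measures the exchange stiffness. Let $P_m=I-mm^T$ be the nodal
projection onto the tangent space $\cK_m$, and let $J_mu=\alpha^{-1}m\times u$.
On $\cK_m$ define $H_m=P_mH$ and $A_m=H_m+J_m$. Then \eqref{saddle} reduces to
$A_mv=f$, and with $\beta=1+1/\alpha$,
\begin{equation}\label{coercive}
 (A_mu,u)=\|u\|_H^2,\qquad |(A_mu,w)|\le\beta\|u\|_H\|w\|_H
 \qquad(u,w\in\cK_m).
\end{equation}
A vector $\tilde v$, tangent or not, is \emph{$\varepsilon$-accurate} if
$\|\tilde v-v\|_H\le\varepsilon\|v\|_H$.

Let $\cM_E$ be the set of nodal unit fields whose exchange energy
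$h^{d-2}(m,\Lambda m)$ is at most $E$. Put
\[
 \chi=\begin{cases}1,&d=3,\\ \log(e\ell),&d=2,\end{cases}
 \qquad W=\chi h^{2-d}E ,
\]
so that $m\in\cM_E$ means $(m,\Lambda m)\le W/\chi$. The two complexity
parameters are
\[
 \varrho_1=\min\{\ell,W^{1/d}\},\qquad \varrho_2=\min\{\ell,W^{1/(d+1)}\}.
\]
Throughout the paper we assume
\begin{equation}\label{standing}
 1\le\ell\le n,\qquad 1\le W\le30n^3\ \ (d=3),\qquad 1\le W\le\ell\ \ (d=2).
\end{equation}
The first condition says $\alpha h^2\le\tau\le\alpha$. The bound $30n^3$ excludes
no magnetization, since $\|\Lambda\|\le3\pi^2$. The two-dimensional condition
holds for every fixed $E>0$ once $\ell$ is large.

For a cube $Q$ of nodes, $\cD_Q$ denotes the part of $\cD$ from edges inside $Q$,
and $\avg_Q$ denotes the mean over $Q$.

\begin{lemma}[Discrete Poincar\'e inequalities]\label{lem:cube}
If $Q$ has side $L\le\ell$, then
\[
 \sum_Q|u-\avg_Qu|^2\le CL^2\cD_Q(u),\qquad
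 \max_Q|u-\avg_Qu|^2\le C\chi\,\cD_Q(u).
\]
\end{lemma}
\begin{proof}
The cosine mode with index $j\in\{0,\dots,L-1\}^d$ has eigenvalue at least
$4|j|^2/L^2$. After normalization its entries are bounded by $(2/L)^{d/2}$. The
first claim follows from the eigenvalue bound. The second follows from
Cauchy--Schwarz and $L^{2-d}\sum_{j\ne0}|j|^{-2}\le C\chi$.
\end{proof}

\subsection{Fourier--nodal solvers}\label{sec:model}
\begin{definition}[Depth and degree]
A \emph{Fourier--nodal operator of depth $D$} is a product
\[
 G(m)=\Psi_D\,\Phi_D(m)\,\Psi_{D-1}\cdots\Phi_1(m)\,\Psi_0 .
\]
The $\Psi_i$ are real operators given by matrix-valued Fourier multipliers
independent of $m$. The nodal stage $\Phi_i(m)$ multiplies the value at each node
$y$ by an arbitrary matrix function of $m(y)$. Intermediate fields may have any
number of components.

More generally, a real matrix $G(m)$ has \emph{degree at most $D$} if each entry
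is a finite sum of functions, each depending on at most $D$ nodal values of $m$.
In both cases any dependence on $h,k,\alpha,E$ is allowed.
\end{definition}

The degree of a product is at most the sum of the degrees, and addition does not
increase the maximal degree. Hence depth $D$ implies degree at most $D$, even if
the $\Psi_i$ are replaced by arbitrary dense matrices independent of $m$.

The matrix of \eqref{saddle}, the operator $A_m$, and the FFT--HSS preconditioner
of \cite{QYG} have depth one. So does the projected Helmholtz preconditioner on
tangent inputs. A sequence of $j$ HSS steps with prescribed shifts has depth
$O(j)$. Nodal matrices that read a bounded stencil of $m$ have bounded degree. A
multigrid V-cycle with fixed transfers, boundedly many Jacobi steps per level,
injected coarse magnetizations and a coarsest grid of bounded size has degree
$O(\log n)$.

For Krylov methods, let $\cA(m)$ be either the matrix of \eqref{saddle} or $A_m$.
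Let $\cG(m)$ be a preconditioner of degree at most $D$, acting on the same space
as an approximate inverse. We always start from zero. With left or right
preconditioning, and with or without restarts, the velocity after $j$ iterations
has the form
\begin{equation}\label{krylov}
 \sum_{a=1}^j\gamma_aG_a(m)f,\qquad \deg G_a\le a(D+1)-1 .
\end{equation}
Here $G_a$ is the velocity block of $(\cG\cA)^{a-1}\cG$, and the scalars
$\gamma_a$ depend on $m$ and $f$.

\section{Numerical method and convergence analysis}\label{sec3}
The upper bounds use the projected Helmholtz preconditioner
\[
 B_m=P_mH^{-1}:\cK_m\to\cK_m ,
\]
whose application costs one FFT solve and one nodal projection. In nodal
orthonormal bases it is the practical preconditioner of \cite[Eq.~(32)]{Kraus},
called the Householder preconditioner in \cite{QYG}. We first count the large
eigenvalues of $B_mH_m$ and then include the skew part.

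\subsection{Spectrum of the preconditioned symmetric part}
\begin{proposition}[Eigenvalue count from the energy]\label{prop:count}
There is $C_1\ge1$, depending only on $d$, such that for $m\in\cM_E$ and $s\ge1$
at most $W/s^d$ eigenvalues of $B_mH_m$ exceed $C_1s^2$. Moreover,
\begin{equation}\label{spectrum}
 \sigma(B_mH_m)\subset[1,4C_1\varrho_1^2].
\end{equation}
\end{proposition}
\begin{proof}
For tangent $f$, the maximum of $2(f,u)-\|u\|_H^2$ is $(f,B_mf)$ over all $u$ and
$(f,H_m^{-1}f)$ over tangent $u$. Hence all eigenvalues are at least one.

The map $Y=P_mH^{-1/2}:\R^{3N_g}\to\cK_m$ satisfies $YY^T=B_m$. The eigenvalues
of $B_mH_m$ are therefore the nonzero eigenvalues of $Y^TH_mY$. Equivalently,
they are those of the form $\|P_mu\|_H^2$ relative to $\|u\|_H^2$. They are at
most $\|H\|\le(1+d\pi^2)\ell^2$, so we may assume $s\le\ell$.

Let $V(y)$ be the sum of $|m(y)-m(y')|^2$ over the neighbors $y'$ of $y$. Then
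$V\le8d$ and $\sum_yV(y)\le2W/\chi$. On each edge,
\[
 |(P_mu)(y)-(P_mu)(y')|\le|u(y)-u(y')|+2|m(y)-m(y')|\,|u(y)| .
\]
With \eqref{equiv} this yields
\begin{equation}\label{product}
 \|P_mu\|_H^2\le C\|u\|_H^2+C\ell^2\sum_yV|u|^2 .
\end{equation}
Write $u=u'+u''$, where $u'$ contains the frequencies $|\xi|\le1/s$. Then
$\ell^2\sum V|u''|^2\le8ds^2\|u\|_H^2$. The nonnegative form
$\ell^2\sum V|u'|^2$ has trace, relative to $\|u\|_H^2$, equal to
\[
 3\Bigl(\sum_yV\Bigr)\Sigma,\qquad
 \Sigma=\frac1{N_g}\sum_{|\xi|\le1/s}\frac1{\ell^{-2}+|\xi|^2}.
\]
For $d=3$, the zero mode contributes $\ell^2/n^3\le1/s$ to $\Sigma$, and the
other modes contribute at most $C/s$. For $d=2$, the modes with $|\xi|\le1/\ell$
contribute at most $C$, and the others at most $C\log(e\ell)$. In both cases the
trace is at most $CWs^{2-d}$. At most $W/s^d$ eigenvalues of this form can thus
exceed $Cs^2$, and the min--max principle proves the count. Taking $s=2W^{1/d}$
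and recalling the bound $(1+d\pi^2)\ell^2$ gives \eqref{spectrum}.
\end{proof}

\subsection{Convergence analysis}
For $b\ge1$ let $\mathcal R_b=\{z:1\le\re z\le b,\ |\im z|\le1/\alpha\}$.

\begin{lemma}[Chebyshev bound on a rectangle]\label{lem:cheb}
For each $j\ge1$ there is a real polynomial $p_j$ of degree $j$ with $p_j(0)=1$
and $|p_j|\le2e^{-cj/\sqrt b}$ on $\mathcal R_b$.
\end{lemma}
\begin{proof}
Let $a=1+\alpha^{-2}$. At $z=1\pm\mathrm i/\alpha$ we have $|z-a|\le a-\frac12$
and $|z-a-b|\le a+b-\frac12$. By convexity and the symmetry $z\mapsto2a+b-z$,
\[
 |z-a|+|z-a-b|\le b+2a-1\qquad\text{on }\mathcal R_b .
\]
Let $p_j$ be the $j$th Chebyshev polynomial in the variable $(2a+b-2z)/b$,
normalized at $z=0$. Define $\cosh\sigma_0=1+2a/b$ and
$\cosh\sigma_1=1+(2a-1)/b$. Then
$|p_j|\le\cosh(j\sigma_1)/\cosh(j\sigma_0)\le2e^{-j(\sigma_0-\sigma_1)}$ on
$\mathcal R_b$. Finally,
$\sigma_0-\sigma_1\ge1/(b\sinh\sigma_0)=1/(2\sqrt{a(a+b)})$.
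\end{proof}

We use the Crouzeix--Palencia theorem \cite{CP}. For any matrix $T$ and
polynomial $p$, it bounds $\|p(T)\|$ by $1+\sqrt2$ times the maximum of $|p|$ on
the numerical range of $T$.

\begin{theorem}[Iteration bounds in terms of the energy]\label{thm:upper}
Assume \eqref{standing} and let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] There is a Fourier--nodal operator $G(m)$ of depth at most
$C\varrho_1\log(2/\varepsilon)$ such that $G(m)f$ is $\varepsilon$-accurate for
all $m\in\cM_E$ and $f\in\cK_m$.
\item[(ii)] For all such $m$ and $f$, the Galerkin approximation from the Krylov
space generated by $B_mA_m$ and $B_mf$ is $\varepsilon$-accurate after at most
$C\varrho_2\log(2/\varepsilon)$ iterations. Within the same number of iterations,
unrestarted GMRES for $A_mB_m$ in the inner product $(\cdot,H^{-1}\cdot)$ reduces
its residual by the factor $\varepsilon$.
\end{enumerate}
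\end{theorem}
\begin{proof}
Set $X=B_m^{1/2}H_mB_m^{1/2}$, $S=B_m^{1/2}J_mB_m^{1/2}$ and $T=X+S$. Then
$X\succeq I$, $S^T=-S$ and $\|S\|\le1/\alpha$. It follows that
$\|T^{-1}\|\le1$, $\|XT^{-1}\|\le\beta$ and $\|TX^{-1}\|\le\beta$. Consequently
$\|Xp(T)X^{-1}\|\le\beta^2\|p(T)\|$ for every polynomial $p$. The three-lines
theorem, applied to $\zeta\mapsto X^\zeta p(T)X^{-\zeta}$, gives
\begin{equation}\label{transfer}
 \|p(B_mA_m)\|_H=\|X^{1/2}p(T)X^{-1/2}\|\le\beta\|p(T)\| .
\end{equation}

(i) By \eqref{spectrum}, the numerical range of $T$ lies in $\mathcal R_b$ with
$b=4C_1\varrho_1^2$. Write the polynomial of Lemma~\ref{lem:cheb} as
$p_j(z)=1-z\tilde p(z)$ and take $G(m)=\tilde p(B_mA_m)B_m$. Its coefficients do
not depend on $m$, its depth is at most $2j$, and
$v-G(m)f=p_j(B_mA_m)v$. The claim follows from \eqref{transfer} and \cite{CP}.

(ii) It suffices to find, for $0<\varepsilon'<1$, a real polynomial $p$ with
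\begin{equation}\label{goal}
 p(0)=1,\qquad\|p(T)\|\le\varepsilon',\qquad
 \deg p\le C\varrho_2\log(2/\varepsilon').
\end{equation}
Indeed, $\|p(T)\|$ bounds the relative GMRES residual. By \eqref{transfer},
\eqref{coercive} and C\'ea's lemma, the Galerkin approximation is
$\beta^2\varepsilon'$-accurate. If $\varrho_2=\ell$, part (i) provides $p$. We
may therefore assume $\varrho_2=W^{1/(d+1)}$.

Put $s=16\varrho_2/\alpha$. At most $W/s^d\le s$ eigenvalues of $X$ exceed
$C_1s^2$. Hence $[C_1s^2,2C_1s^2]$ contains an interval $(b-g,b+g)$ free of
eigenvalues, with $g\ge s/4\ge4/\alpha$. On the line $z=b+\mathrm it$,
\[
 \|(z-X)^{-1}\|\le(g^2+t^2)^{-1/2},\qquad
 \|(z-T)^{-1}\|\le\tfrac43(g^2+t^2)^{-1/2}.
\]
Let $\Pi$ and $\Pi_0$ be the spectral projections of $T$ and $X$ for the
half-plane $\re z<b$. Integrating the resolvent identity along this line gives
\[
 \|\Pi-\Pi_0\|\le\frac1{2\pi}\cdot\frac4{3\alpha}\cdot\frac\pi g\le\frac16 .
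\]
The two projections have equal rank, so $T$ has at most $s$ eigenvalues $\zeta$
with $\re\zeta>b$. Let $q(z)=\prod_\zeta(1-z/\zeta)$ over these eigenvalues, with
algebraic multiplicity. This polynomial is real, and $q(T)(I-\Pi)=0$.

Every $u$ in the range of $\Pi$ satisfies $\|u\|\le\frac65\|\Pi_0u\|$. Since this
range is invariant under $T$,
\[
 \|Tu\|\le\tfrac65\|\Pi_0(X+S)u\|\le\tfrac65(b-g+1/\alpha)\|u\|
 \le\tfrac65b\|u\| .
\]
The numerical range of the restriction of $T$ therefore lies in
$\mathcal R_{6b/5}$. On this rectangle,
$|z|^2\le(\frac65b+\alpha^{-2})\re z\le2b\re z$. Thus
\[
 |1-z/\zeta|\,|1-z/\bar\zeta|
 \le1+\frac{|z|^2-2\re z\,\re\zeta}{|\zeta|^2}\le1 ,
\]
and $|q|\le1$ there. With $p_j$ from Lemma~\ref{lem:cheb} for
$\mathcal R_{6b/5}$, we obtain
$\|(qp_j)(T)\|\le2(1+\sqrt2)\|\Pi\|e^{-cj/s}$. Since $\|\Pi\|\le7/6$ and
$\deg(qp_j)\le s+j$, this proves \eqref{goal}.
\end{proof}

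\section{Lower bounds}\label{sec4}
All lower bounds come from one family of magnetizations. After constructing it,
we treat fixed coefficients, adaptive coefficients, and GMRES at bounded
stiffness, in that order.

\subsection{Test magnetizations}
For $x=(x_1,\dots,x_R)\in(\{0,1\}^M)^R$, let $Z(x)=\{i:x_i=0\}$, and let
$z(x)\in\{0,1\}^R$ be its indicator vector. Each $x_i$ controls one region of the
grid. A nonzero bit tilts the magnetization on a sparse sublattice, which is
enough to pin one velocity component throughout that region.

\begin{proposition}[Regions that can be pinned by any one bit]\label{prop:family}
There are $c_0>0$ and $C_0\ge1$, depending only on $d$, with the following
property. Let $0<\eta\le1$, and let $M,R\ge1$ be integers with
\begin{equation}\label{budget}
 M\le c_0\eta\min\{\ell^2,(W/R)^{2/d}\}.
\end{equation}
Then there are fields $f_1,\dots,f_R$ independent of $x$, and magnetizations
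$m^x\in\cM_E$ in which each nodal value depends on at most one bit of $x$, such
that the map $Fu=((f_i,u))_{i=1}^R$ satisfies:
\begin{enumerate}
\item[(a)] $|Fu|\le\|u\|_H$ for every $u\in\R^{3N_g}$;
\item[(b)] $\sum_{i\notin Z(x)}(f_i,u)^2\le\eta\|u\|_H^2$ for every
$u\in\cK_{m^x}$;
\item[(c)] some $w\in\cK_{m^x}$ has $Fw=z(x)$ and $\|w\|_H^2\le C_0|Z(x)|$.
\end{enumerate}
The fields $f_i$ and $m^x-e_3$ are supported in $R$ fixed disjoint cubes of side
at most $\ell$, and $P_{m^x}\sum_if_i\ne0$.
\end{proposition}
\begin{proof}
\emph{Geometry.} Let $s=2\lceil M^{1/d}\rceil$, and let $r$ be the least multiple
of $s$ with $r^2\ge M/\eta$. Then $s^d\le4^dM$ and $r\le5\sqrt{M/\eta}$. By
\eqref{budget},
\begin{equation}\label{size}
 r\le5\sqrt{c_0}\,\ell,\qquad Rr^d\le(25c_0)^{d/2}W .
\end{equation}
Put $L=8rb$, where $b=1$ for $d=3$ and $b=\lceil\sqrt\ell\,\rceil$ for $d=2$. For
small $c_0$, \eqref{size} and \eqref{standing} give $L\le\ell$ and
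$R(2L)^d\le n^d$. For $d=2$, both follow from
$R(2L)^2\le1024Rr^2\ell\le\ell^2$. The grid therefore contains disjoint cubes
$\Omega_1,\dots,\Omega_R$ of side $L$.

In local coordinates $[0,L)^d$ on $\Omega_i$, set $y_0=(4rb,\dots,4rb)$,
$Q_i=y_0+[0,r)^d$ and $Q_i'=[0,r)^d$. Tile $Q_i$ and $Q_i'$ by blocks of side
$s$, and choose distinct offsets $o_1,\dots,o_M\in\{0,2,\dots,s-2\}^d$. In each
block of $Q_i$, call the node with offset $o_a$ a \emph{defect} if the $a$th bit
of $x_i$ is one. In each block of $Q_i'$, the node with offset $o_1$ is always a
defect. With $t=\chi^{-1/2}$, define
\[
 m^x=\frac{e_3+te_1}{\sqrt{1+t^2}}\ \text{ at defects},\qquad
 m^x=e_3\ \text{ elsewhere}.
\]
There are at most $2Rr^d$ defects. By \eqref{equiv} and \eqref{size},
$(m^x,\Lambda m^x)\le CRr^dt^2\le W/\chi$ for small $c_0$. Hence $m^x\in\cM_E$.

Let $\omega=\chi r^{2-d}$, write $u_1=u\cdot e_1$, and define $f_i$ by
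\[
 (f_i,u)=c_1\ell\,\omega^{-1/2}\bigl(\avg_{Q_i}u_1-\avg_{Q_i'}u_1\bigr).
\]
The constant $c_1>0$ is chosen below. At every node of $Q_i$ that is not a
defect, $f_i$ is nonzero and tangent. This gives the last assertion.

\emph{Proof of (a) and (b).} Lemma~\ref{lem:cube} on $\Omega_i$ gives
\[
 |\avg_{Q_i}u_1-\avg_{Q_i'}u_1|^2\le C\omega\,\cD_{\Omega_i}(u),
\]
by its first inequality if $d=3$ and its second if $d=2$. Since
$\ell^2\cD(u)\le\|u\|_H^2$, (a) holds for small $c_1$.

Now let $u$ be tangent, and let a block $\mathcal B$ contain a defect $y$. The
next node $y'$ in the first coordinate direction lies in $\mathcal B$ and is
never a defect. Tangency gives $u_3(y)=-tu_1(y)$ and $u_3(y')=0$. Therefore
$u_1(y)^2\le\chi\cD_{\mathcal B}(u)$, and Lemma~\ref{lem:cube} yields
$\max_{\mathcal B}u_1^2\le C\chi\cD_{\mathcal B}(u)$. If $i\notin Z(x)$, every
block of $Q_i$ and $Q_i'$ contains a defect. For either cube $Q$,
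\[
 (\avg_Qu_1)^2\le C\chi(s/r)^d\cD_Q(u)\le C\omega\frac M{r^2}\cD_Q(u)
 \le C\omega\eta\,\cD_Q(u).
\]
Summation proves (b), again with $c_1$ depending only on $d$.

\emph{Proof of (c).} On $\Omega_i$, let $\phi_i$ be the following function of
$\rho=|y-y_0|_\infty$. It equals one for $\rho\le r$, equals
$\log(2rb/\rho)/\log(2b)$ for $r\le\rho\le2rb$, and vanishes otherwise. Extend it
by zero. It equals one on $Q_i$ and vanishes on $Q_i'$. Summing over shells gives
\[
 \cD(\phi_i)\le\frac C{\log^2(2b)}\sum_{\rho=r}^{2rb}\rho^{d-3},\qquad
 \|\phi_i\|^2\le\frac{C(rb)^d}{\log^2(2b)} .
\]
We have $rb\le\ell$, and $\log(2b)\ge\chi/2$ when $d=2$. Hence
$\cD(\phi_i)+\ell^{-2}\|\phi_i\|^2\le C/\omega$ in both dimensions. Take
\[
 w=\frac{\sqrt\omega}{c_1\ell}\sum_{i\in Z(x)}\phi_i\,e_1 .
\]
Its support contains no defect, so it is tangent. It satisfies $Fw=z(x)$, and
\eqref{equiv} gives $\|w\|_H^2\le C_0|Z(x)|$.
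\end{proof}

For this family we write
\[
 f^x=P_{m^x}\sum_if_i,\qquad v^x=A_{m^x}^{-1}f^x\ne0,\qquad
 c_2=\frac1{\beta\sqrt{C_0}}\le1 .
\]
Testing the equation for $v^x$ with $w$ and with $v^x$ gives, by
\eqref{coercive},
\begin{equation}\label{response}
 c_2\sqrt{|Z(x)|}\le\|v^x\|_H\le\sqrt{|Z(x)|}+\sqrt{\eta R}.
\end{equation}
Every function of $D$ bits is a polynomial of degree at most $D$ in those bits.
Hence, if $G$ has degree at most $D$, the entries of $G(m^x)f^x$ are polynomials
in $x$ of degree at most $D+1$.

\subsection{Solvers with fixed coefficients}
The following lemma is a form of the Nisan--Szegedy bound for OR \cite{NSz}. We
include its short proof.

\begin{lemma}[Low-degree polynomials cannot isolate the origin]\label{lem:or}
If $\Delta\ge1$ and $M\ge5\Delta^2$, every real polynomial $q$ of degree at most
$\Delta$ on $\{0,1\}^M$ satisfies $|q(0)|\le3\max_{x\ne0}|q(x)|$.
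\end{lemma}
\begin{proof}
Otherwise normalize $q$ so that $q(0)=1$ and $|q|\le1/3$ elsewhere. Let
$\bar q(t)$ be the mean of $q$ when the bits are independent and equal one with
probability $t$. This is a polynomial of degree at most $\Delta$, bounded by one
on $[0,1]$. It satisfies $\bar q(0)=1$ and
$\bar q(1/M)\le\frac13+\frac2{3e}<\frac35$. Thus $|\bar q'|>2M/5\ge2\Delta^2$
somewhere. This contradicts Markov's inequality $|\bar q'|\le2\Delta^2$ on
$[0,1]$.
\end{proof}

\begin{theorem}[Optimal depth and optimal spectral equivalence]\label{thm:fixed}
Assume \eqref{standing}, and let $G(m)$ have degree at most $D$.
\begin{enumerate}
\item[(i)] If $G(m)f$ is $\frac12$-accurate for all $m\in\cM_E$ and $f\in\cK_m$,
then $D+1\ge c\varrho_1$.
\item[(ii)] If $0<\kappa_-\le\kappa_+$ and
\[
 \kappa_-(f,H_m^{-1}f)\le(f,G(m)f)\le\kappa_+(f,H_m^{-1}f)
\]
for all $m\in\cM_E$ and $f\in\cK_m$, then
$\kappa_+/\kappa_-\ge c\varrho_1^2/(D+2)^2$.
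\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $R=1$, $M=20(D+1)^2$ and $\eta=c_2^2/28$, and suppose that
\eqref{budget} holds. The polynomial $q(x)=\|G(m^x)f^x\|_H^2$ has degree at most
$2D+2$. By \eqref{response} and $\frac12$-accuracy, $q(0)\ge c_2^2/4$ and
$0\le q(x)\le9\eta/4$ for $x\ne0$. This contradicts Lemma~\ref{lem:or}. Hence
\eqref{budget} fails, which means $20(D+1)^2>c_0\eta\varrho_1^2$.

(ii) Take $R=1$, $M=5(D+2)^2$ and $\eta=M/(c_0\varrho_1^2)$. If $\eta>1$, the
claim follows from $\kappa_+\ge\kappa_-$. Otherwise \eqref{budget} holds. By (b)
and (c), the quantity
\[
 (f^x,H_{m^x}^{-1}f^x)=\max_{0\ne u\in\cK_{m^x}}\frac{(f_1,u)^2}{\|u\|_H^2}
\]
is at least $1/C_0$ for $x=0$ and at most $\eta$ for $x\ne0$. Lemma~\ref{lem:or},
applied to $(f^x,G(m^x)f^x)$, gives $\kappa_-/C_0\le3\kappa_+\eta$.
\end{proof}

Theorem~\ref{thm:upper}(i) attains the first bound. By \eqref{spectrum}, $B_m$
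attains the second among all preconditioners of bounded degree.

\subsection{Solvers with adaptive coefficients}
The coefficients in \eqref{krylov} can adjust to a single region. We therefore
use many regions and show that the span of a few low-degree vectors cannot follow
all of them.

\begin{lemma}[Low-degree spans]\label{lem:span}
Let $U(x)$ be a real $R\times K$ matrix on $(\{0,1\}^M)^R$ whose $a$th column is
polynomial of degree at most $\Delta_a\ge1$. Put $\Delta=\sum_a\Delta_a$. If
$0<\delta\le1$, $M\ge20\Delta^2$ and $R\ge32\Delta/\delta$, then there is $x$
with $|Z(x)|\ge\delta R/64$ and
\[
 \bigl(z(x)\cdot U(x)\gamma\bigr)^2\le\delta\,|Z(x)|\,|U(x)\gamma|^2
 \qquad\text{for all }\gamma\in\R^K .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: measures with equal moments.} This step is the standard dual form
of Lemma~\ref{lem:or}; compare \cite{BIVW}. By that lemma and the Hahn--Banach
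theorem, there is a signed measure $\nu=\nu_+-\nu_-$ on $\{0,1\}^M\setminus\{0\}$,
of total variation at most three, with $q(0)=\int q\,d\nu$ whenever
$\deg q\le2\Delta$. Taking $q=1$ shows that $\nu_+$ has mass at most two.

Thus $\nu_+$ has the same moments up to degree $2\Delta$ as the sum of $\nu_-$
and the unit mass at zero. Add a common mass at a nonzero point so that both
measures have mass two, and divide by two. Their convex combinations are
probability measures $\mu_p$, $0\le p\le\frac12$, with $\mu_p(\{0\})=p$ and with
the same moments up to degree $2\Delta$.

Let $\E_p$ denote expectation under $\mu_p^{\otimes R}$. Expanding in monomials
shows that, for $q(x)$ of total degree at most $2\Delta$, the numbers
\begin{equation}\label{moments}
 \E_p[q],\qquad p^{-1}\E_p[z_iq],\qquad p^{-2}\E_p[z_iz_lq]\quad(i\ne l)
\end{equation}
do not depend on $p\in(0,\frac12]$.

\emph{Step 2: a determinantal weight.} Assume first that $U(x)$ has rank $K$ for
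every $x$. Let $g=\det(U^TU)>0$, and let $\Pi$ be the orthogonal projection onto
the range of $U$. Both $g$ and $g\Pi=U\operatorname{adj}(U^TU)U^T$ have degree at
most $2\Delta$. Scale $U$ so that $\E_p[g]=1$, and put
$\bar Z=\E_{1/2}[g|Z|]$. Apply \eqref{moments} separately to the diagonal and
off-diagonal entries of $g\Pi$. Since $|\Pi z|^2\le|Z|$ and
$0\le\sum_iz_i\Pi_{ii}\le K$, we obtain
\begin{equation}\label{thin}
 \E_p[g|Z|]=2p\bar Z,\qquad \E_p\bigl[g|\Pi z|^2\bigr]\le4p^2\bar Z+2pK .
\end{equation}

\emph{Step 3: a lower bound for $\bar Z$.} By the Cauchy--Binet formula,
$g=|\psi|^2$, where $\psi$ is the vector of $K\times K$ minors of $U$. It has
degree at most $\Delta$. In this step, norms are those of
$L^2(\mu_{1/2}^{\otimes R})$, and $\E^i$ averages over $x_i$. The orthogonal
Efron--Stein decomposition \cite{ES} of $\psi$ contains only terms involving at
most $\Delta$ of the variables $x_i$. Hence
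\[
 \sum_i\|\psi-\E^i\psi\|^2\le\Delta,\qquad
 \sum_i\|\E^i\psi\|^2\ge R-\Delta .
\]
Moreover,
\[
 \tfrac12\|\E^i\psi\|^2=\|z_i\E^i\psi\|^2
 \le2\|z_i\psi\|^2+2\|\psi-\E^i\psi\|^2 .
\]
Summing over $i$ gives $\bar Z\ge(R-5\Delta)/4\ge R/8$.

\emph{Step 4: choice of $x$.} Take $p=\delta/8$. Since
$K\le\Delta\le\delta R/32$, \eqref{thin} yields
\[
 \E_p\bigl[g\,(\delta|Z|-|\Pi z|^2)\bigr]
 \ge\frac\delta4\Bigl(\frac{3\delta}4\bar Z-K\Bigr)\ge\frac{\delta^2R}{64}.
\]
As $\E_p[g]=1$, some $x$ satisfies $\delta|Z|-|\Pi z|^2\ge\delta^2R/64$. This
implies both assertions.

In the general case, replace $U$ by $U+tU_0$, with $U_0$ constant of rank $K$.
For all but finitely many $t$, this matrix has rank $K$ at every $x$. There are
finitely many $x$, so one of them works along a sequence $t\to0$. The asserted
inequality passes to the limit for each $\gamma$.
\end{proof}

\begin{theorem}[Lower bound for adaptive coefficients]\label{thm:adaptive}
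Assume \eqref{standing}. There is $\varepsilon_0=\varepsilon_0(d,\alpha)>0$ with
the following property. Let $G_1,\dots,G_K$ have degrees at most $D_1,\dots,D_K$.
Suppose that for all $m\in\cM_E$ and $f\in\cK_m$, the span of
$G_1(m)f,\dots,G_K(m)f$ contains an $\varepsilon_0$-accurate vector. Then
\[
 \sum_{a=1}^K(D_a+1)\ge c\varrho_2 .
\]
In particular, if $j$ iterations of a Krylov method with a preconditioner of
degree at most $D$ are $\varepsilon_0$-accurate for all such $m$ and $f$, then
\begin{equation}\label{krylovlower}
 j^2(D+1)\ge c\varrho_2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\Delta=\sum_a(D_a+1)$ and choose
\[
 \varepsilon_0=\frac{c_2}4,\quad \delta=\frac{c_2^2}{25},\quad
 \eta=\frac{\delta c_2^2}{1024},\quad M=20\Delta^2,\quad
 R=\Bigl\lceil\frac{32\Delta}\delta\Bigr\rceil .
\]
Suppose $\Delta\le c\varrho_2$. Then $M\le20c^2\ell^2$ and
$RM^{d/2}\le C\Delta^{d+1}\le Cc^{d+1}W$, so \eqref{budget} holds for small $c$.
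Apply Lemma~\ref{lem:span} to the columns $FG_a(m^x)f^x$, and fix the resulting
$x$. It satisfies $|Z|>0$ and $\sqrt{\eta R}\le\frac14c_2\sqrt{|Z|}$. By (b) and
\eqref{response},
\[
 z\cdot Fv^x=\|v^x\|_H^2-\sum_{i\notin Z}(f_i,v^x)
 \ge\tfrac34c_2\sqrt{|Z|}\,\|v^x\|_H .
\]
Let $\tilde v$ be an $\varepsilon_0$-accurate vector in the span. By (a),
\[
 z\cdot F\tilde v\ge\tfrac12c_2\sqrt{|Z|}\,\|v^x\|_H,\qquad
 |F\tilde v|\le2\|v^x\|_H .
\]
Lemma~\ref{lem:span}, however, gives
$z\cdot F\tilde v\le\frac25c_2\sqrt{|Z|}\,\|v^x\|_H$. This contradiction proves
the first claim. Estimate \eqref{krylovlower} follows from \eqref{krylov}.
\end{proof}

\subsection{GMRES at bounded exchange stiffness}
We now remove the square in \eqref{krylovlower} when the grid is refined with
$\ell$ and $W$ fixed. Translation invariance allows several hard configurations
to be placed on one grid with negligible interaction.

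In this subsection GMRES is unrestarted and preconditioned from either side. It
may use any inner product, possibly depending on $m$, whose norm is within a
factor $\Theta$ of the Euclidean norm. For $\cA=A_m$ and $\Theta$ large in terms
of $\ell$ and $\alpha$, this includes best approximation from the Krylov space in
$\|\cdot\|_H$.

\begin{theorem}[Optimal Krylov order at bounded stiffness]\label{thm:limit}
Fix $\ell\ge1$, $W\ge1$, $D$ and $\Theta$, with $W\le\ell$ if $d=2$. There is
$n_0$ such that the following holds for $n\ge n_0$ and $E=h^{d-2}W/\chi$. Let
$\cG(m)$ be a Fourier--nodal preconditioner of depth at most $D$ whose factors
have norm at most $\Theta$, and let $\|\cG(m)^{-1}\|\le\Theta$ on $\cM_E$. If the
$j$th GMRES iterate is $\frac14$-accurate for all $m\in\cM_E$ and $f\in\cK_m$,
then
\[
 j(D+1)\ge c\varrho_2 .
\]
The constant $c$ depends only on $d$ and $\alpha$.
\end{theorem}
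\begin{proof}
Suppose $j(D+1)\le c\varrho_2$ with $c$ small. Throughout this proof, $O(\cdot)$
and $o(\cdot)$ refer to $n\to\infty$ and may depend on $\ell,W,D,\Theta,\alpha$.

\emph{Step 1: the coefficients are bounded.} Let $T$ be the preconditioned
matrix. By \eqref{coercive} and $\|H\|=O(1)$, both forms of $\cA$ have inverses
of norm $O(1)$. Hence $\|T^{-1}\|=O(1)$ in the GMRES norm. Choose a minimizing
residual polynomial of least degree. It has no root with
$|\zeta|\le1/(2\|T^{-1}\|)$. Indeed, $I-T/\zeta$ would then decrease no norm, and
this factor could be deleted, together with its conjugate if $\zeta$ is not real.
The coefficient vector $\gamma$ in \eqref{krylov} can therefore be taken in a
compact cube $\Gamma\subset\R^j$ independent of $n$, $m$ and $f$.

\emph{Step 2: $j+1$ configurations suffice.} Put $W'=W/(3(j+1))$ and
$G^\gamma=\sum_a\gamma_aG_a$. Each $G^\gamma$ has degree at most $j(D+1)-1$, and
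\[
 j(D+1)\le c\ell,\qquad (j(D+1))^d\le6c^{d+1}W' .
\]
For small $c$, the proof of Theorem~\ref{thm:fixed}(i) thus applies with $W'$ in
place of $W$. It gives a family with $R=1$, independent of $\gamma$, such that
the convex functions
\[
 \varphi_x(\gamma)=\frac{\|G^\gamma(m^x)f^x-v^x\|_H^2}{\|v^x\|_H^2}
\]
satisfy $\max_x\varphi_x(\gamma)>\frac14$ for every $\gamma$. The convex sets
$\{\gamma\in\Gamma:\varphi_x(\gamma)\le\frac14\}$ have empty intersection. By
Helly's theorem, so do those belonging to some $x^0,\dots,x^j$. The minimax
theorem then supplies weights $\pi_i\ge0$ with sum one and
\begin{equation}\label{helly}
 \sum_{i=0}^j\pi_i\varphi_{x^i}(\gamma)\ge\tfrac14
 \qquad\text{for all }\gamma\in\Gamma .
\end{equation}
Write $m^i=m^{x^i}$. Rescale the pair $(f^{x^i},v^{x^i})$ to a pair $(g^i,v^i)$
with $\|v^i\|_H^2=\pi_i$. Then $\|g^i\|=O(1)$. The fields $g^i$ and $m^i-e_3$ are
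supported in a cube $\Omega$ of side at most $\ell$.

\emph{Step 3: bounded Fourier coefficients.} Call a field \emph{flat} if its
unitary discrete Fourier transform is $O(N_g^{-1/2})$ at every frequency. A flat
field has norm $O(1)$, and a field of norm $O(1)$ supported in $\Omega$ is flat.
Bounded multipliers preserve flatness. So do bounded nodal maps evaluated at
$m^i$, since they equal a constant matrix outside $\Omega$. Hence all
intermediate fields in the evaluation of $G_a(m^i)g^i$ are flat.

The fields $v^i$ are flat as well. To see this, extend $A_m$ to all fields by
\[
 \hat A(m)=P_mHP_m+J_m+I-P_m,\qquad\|\hat A(m)^{-1}\|\le1 .
\]
The field $(\hat A(e_3)-\hat A(m^i))v^i$ is a sum of bounded multipliers applied
to fields of norm $O(1)$ supported in $\Omega$. Therefore $\hat A(e_3)v^i$ is
flat, and $\hat A(e_3)^{-1}$ is a bounded multiplier.

\emph{Step 4: superposition.} Let $\sigma_0,\dots,\sigma_j$ be independent
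uniformly distributed grid translations. For flat fields $u,u'$ and $i\ne l$,
\[
 \E\,|(\sigma_iu,\sigma_lu')|^2
 \le\sum_\xi|\hat u(\xi)|^2|\hat u'(\xi)|^2=O(N_g^{-1}),\qquad
 \E\,\|\mathbf 1_{\sigma_l\Omega}\,\sigma_iu\|^2=O(N_g^{-1}).
\]
The translated cubes are pairwise disjoint and nonadjacent with probability
$1-o(1)$. Consider the intermediate and final fields in $G_a(m^i)g^i$ and
$\hat A(m^i)v^i$, together with $v^i$, $Hv^i$ and $HG_a(m^i)g^i$. There are
$O(1)$ of them, and all are flat. We can therefore fix translations that separate
the cubes and make all the corresponding inner products and restricted norms
$o(1)$. Define
\[
 m=e_3+\sum_i\sigma_i(m^i-e_3),\qquad g=\sum_i\sigma_ig^i\in\cK_m .
\]
Then $m$ is a unit field and $\cD(m)=\sum_i\cD(m^i)$. By \eqref{equiv},
$(m,\Lambda m)\le\frac{\pi^2}4(j+1)W'/\chi\le W/\chi$, so $m\in\cM_E$.

Multipliers commute with translations. For a nodal map $\Phi$, the difference
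$\Phi(m)\sigma_iu-\sigma_i\Phi(m^i)u$ is supported in the other translated cubes.
It has norm $o(1)$ for each field $u$ listed above. Induction over the stages
gives
\[
 G_a(m)g=\sum_i\sigma_iG_a(m^i)g^i+o(1),\qquad
 \hat A(m)\sum_i\sigma_iv^i=g+o(1).
\]
Thus $v=A_m^{-1}g$ equals $\sum_i\sigma_iv^i+o(1)$. The summands are orthogonal
in the $H$-product up to $o(1)$. Uniformly in $\gamma\in\Gamma$, we conclude that
\[
 \|v\|_H^2=1+o(1),\qquad
 \|G^\gamma(m)g-v\|_H^2=\sum_i\pi_i\varphi_{x^i}(\gamma)+o(1).
\]
By \eqref{helly}, the relative error of the GMRES iterate is at least
$\frac12-o(1)$. This contradicts $\frac14$-accuracy for large $n$.
\end{proof}

Both $B_m$ and FFT--HSS with a fixed shift satisfy the hypotheses, for suitable
$\Theta$. The order $\varrho_2$ in Theorem~\ref{thm:upper}(ii) therefore cannot
be improved, for the energy-norm error, as a function of $\ell$ and $W$. In three
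dimensions, any fixed physical energy $E>0$ permits the choice $W=\ell^4$ on fine
grids. Along the bounded-stiffness refinements of \cite{QYG}, every
preconditioner as in Theorem~\ref{thm:limit} then has
$j(D+1)\ge c\ell\asymp\sqrt k/h$.

\subsection{Mesh dependence at fixed energy}
\begin{corollary}[Refinement with large time steps]\label{cor:rates}
Fix $\alpha$, $E>0$ and a tolerance $0<\varepsilon\le\varepsilon_0$. Let
$h\to0$ with $\alpha h\le\tau\le\alpha$. The worst-case orders over $m\in\cM_E$
and $f\in\cK_m$ are as follows.
\begin{center}\normalfont
\begin{tabular}{lcc}
\toprule
 & $d=3$ & $d=2$\\
\midrule
Least depth of a fixed-coefficient solver
 & $\Theta(h^{-1/3})$ & $\Theta(|\log h|^{1/2})$\\
Least $\kappa_+/\kappa_-$ at any fixed degree $D\ge1$
 & $\Theta(h^{-2/3})$ & $\Theta(|\log h|)$\\
Krylov iterations with $B_m$
 & $O(h^{-1/4})$ & $O(|\log h|^{1/3})$\\
Krylov iterations at any fixed degree
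 & $\Omega(h^{-1/8})$ & $\Omega(|\log h|^{1/6})$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Here $h^{-1/2}\le\ell\le h^{-1}$. Thus $W\asymp h^{-1}$ for $d=3$ and
$W\asymp|\log h|$ for $d=2$. For small $h$, \eqref{standing} holds,
$\varrho_1=W^{1/d}$ and $\varrho_2=W^{1/(d+1)}$. Apply \eqref{spectrum} and
Theorems~\ref{thm:upper}--\ref{thm:adaptive}.
\end{proof}

\begin{remark}[Regularity needed for mesh independence]
Let $d=3$ and $\alpha h\le\tau\le\alpha$. Replace the energy bound by a fixed
positive bound on $h^{3-p}\sum|m(y)-m(y')|^p$, summed over the edges. This is a
discrete $W^{1,p}$ bound. For $1\le p<3$, the test magnetizations with
$W=c'h^{p-3}$ satisfy it when $c'$ is small. The lower bounds of
Theorems~\ref{thm:fixed} and \ref{thm:adaptive} then still diverge as $h\to0$.
For $p=3$, the function $V$ in \eqref{product} has bounded $3/2$-norm.
H\"older's inequality and the discrete Sobolev inequality
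$\|u\|_6^2\le C(\cD(u)+n^{-2}\|u\|^2)$ then bound $\sigma(B_mH_m)$ uniformly.
Thus $p=3$ is the exact threshold for mesh independence at bounded degree.
\end{remark}

\begin{remark}[Scope of the lower bounds]
The test magnetizations are admissible initial data, but they vary on the grid
scale. We do not claim that trajectories from smooth data reach them. The bounds
are consistent with the small iteration counts reported in \cite{QYG} for smooth
data.

The bounds also concern a class of solvers, not the intrinsic cost of
\eqref{saddle}. They do not exclude methods that factorize $m$-dependent
matrices, invert Galerkin coarse operators, choose their multipliers from $m$, or
are randomized. Indeed, the finite-difference version of $H_m$ is spectrally
equivalent to $H_m$ by \eqref{equiv}, and it is block diagonally dominant in
nodal orthonormal bases. Such systems can be solved in nearly linear time by
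sparsified elimination \cite{Kyng}.
\end{remark}

\section{Conclusions}\label{sec5}
The loss of uniformity found in \cite{QYG} for FFT--HSS at large $k/h^2$ is
shared, in the worst case, by every Fourier--nodal preconditioner of bounded
depth, even when the exchange energy is bounded. For fixed damping and under
\eqref{standing}, the optimal depth of a fixed-coefficient solver has order
$\varrho_1$. The optimal spectral-equivalence ratio at bounded degree has order
$\varrho_1^2$. The projected Helmholtz preconditioner attains both. Krylov
acceleration lowers its iteration bound to order $\varrho_2$, which is optimal in
the bounded-stiffness limit under the hypotheses of Theorem~\ref{thm:limit}.

Some questions remain open. On a prescribed grid, in particular under fixed-step
refinement, our Krylov bounds are $\varrho_2^{1/2}$ and $\varrho_2$, and we have
not closed this gap. The two-dimensional results are stated only for $W\le\ell$,
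and the constants are not uniform as $\alpha\to0$.

\begin{thebibliography}{99}
\bibitem{Alouges} F. Alouges, A new finite element scheme for Landau--Lifchitz
equations, Discrete Contin. Dyn. Syst. Ser. S 1 (2008), 187--196.
\bibitem{AL} O. Axelsson, G. Lindskog, On the rate of convergence of the
preconditioned conjugate gradient method, Numer. Math. 48 (1986), 499--523.
\bibitem{BBCMW} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf, Quantum
lower bounds by polynomials, J. ACM 48 (2001), 778--797.
\bibitem{BG} M. Benzi, G. H. Golub, A preconditioner for generalized saddle point
problems, SIAM J. Matrix Anal. Appl. 26 (2004), 20--41.
\bibitem{BIVW} A. Bogdanov, Y. Ishai, E. Viola, C. Williamson, Bounded
indistinguishability and the complexity of recovering secrets, CRYPTO 2016.
\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere, in:
Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997,
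45--93.
\bibitem{CP} M. Crouzeix, C. Palencia, The numerical range is a
$(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017), 649--655.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector
complexity of $Ax=b$, arXiv:2602.04842 (2026).
\bibitem{ES} B. Efron, C. Stein, The jackknife estimate of variance, Ann.
Statist. 9 (1981), 586--596.
\bibitem{Kraus} J. Kraus, C.-M. Pfeiler, D. Praetorius, M. Ruggeri, B. Stiftner,
Iterative solution and preconditioning for the tangent plane scheme in
computational micromagnetics, J. Comput. Phys. 398 (2019), 108866;
arXiv:1808.10281.
\bibitem{Kyng} R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman,
Sparsified Cholesky and multigrid solvers for connection Laplacians, STOC 2016;
arXiv:1512.01892.
\bibitem{Man} T. A. Manteuffel, The Tchebychev iteration for nonsymmetric linear
systems, Numer. Math. 28 (1977), 307--327.
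\bibitem{MX} Y. Miao, C. Xie, Efficient Hermitian and skew-Hermitian splitting
methods for linear systems in micromagnetic simulations, arXiv:2608.24576 (2026).
\bibitem{MP} M. Minsky, S. Papert, Perceptrons, MIT Press, 1969.
\bibitem{NS} S. G. Nash, A. Sofer, Preconditioning reduced matrices, SIAM J.
Matrix Anal. Appl. 17 (1996), 47--68.
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator
equations, J. Complexity 8 (1992), 153--175.
\bibitem{NSz} N. Nisan, M. Szegedy, On the degree of Boolean functions as real
polynomials, Comput. Complexity 4 (1994), 301--313.
\bibitem{NSV} D. Noutsos, S. Serra Capizzano, P. Vassalos, Matrix algebra
preconditioners for multilevel Toeplitz systems do not insure optimal convergence
rate, Theoret. Comput. Sci. 315 (2004), 557--579.
\bibitem{QYG} H. Qi, C. Ye, X. Guan, Matrix-free FFT--HSS preconditioning for
periodic Landau--Lifshitz--Gilbert saddle-point systems, arXiv:2607.15290 (2026).
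\bibitem{ST} S. Serra Capizzano, E. Tyrtyshnikov, Any circulant-like
preconditioner for multilevel matrices is not superlinear, SIAM J. Matrix Anal.
Appl. 21 (2000), 431--439.
\bibitem{Suess} D. Suess, R. Kraft, F. Bruckner, C. Abert, Fast multi-GPU time
integration for finite-difference and finite-element micromagnetics: stray-field
extrapolation and a matrix-free implicit solver in JAX, arXiv:2612.39112 (2026).
\bibitem{Xie} C. Xie, Efficient multigrid methods for semi-implicit
Landau--Lifshitz schemes in micromagnetic simulations, arXiv:2608.09102 (2026).
\end{thebibliography}
\end{document}
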